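# The hardness of scenario tree reduction grows with the number of stages

Claude

*Autonomous unpublished manuscript*

**Abstract** The reduction of scenario trees in the nested distance of order $r$ is studied from the viewpoint of computational complexity. For two stages, the best reduction can be approximated within a constant factor in polynomial time. It is shown that, under the Exponential Time Hypothesis, no such guarantee holds uniformly in the number $T$ of stages. For large $T$, every polynomial-time method loses a worst-case factor of at least $c\sqrt T$ for vector-valued processes of unrestricted dimension with the maximum norm. For scalar processes it loses at least $cT^{1/(2r)}$ if $1<r<\infty$, and at least $cT$ if $r=\infty$. The last bound is matched by a node deletion algorithm with factor $2(T-1)$. The lower bounds persist if the branching structure of a good reduced tree is supplied and its size may be exceeded by a small power of the input size.

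**Keywords** Stochastic programming · Scenario tree · Scenario reduction · Nested distance · Hardness of approximation

## 1 Introduction

A stochastic program with too many scenarios is usually made tractable by replacing its input with a smaller one that is close in a suitable distance. For two-stage models this leads to problems of $k$-median type (Dupačová et al. 2003). They are NP-hard, but a reduction whose error is within a constant factor of the least possible one can be found in polynomial time (Charikar et al. 2002; Rujeerapaiboon et al. 2022). For scalar data, dynamic programming even finds an optimal one.

Multistage models also react to changes of the filtration (Heitsch et al. 2006). Heitsch and Römisch (2009) concluded that a reduction method has to control this effect, and proposed merging sibling nodes as long as a given tolerance is met. Later work has largely used the nested distance (Pflug 2009; Pflug and Pichler 2012), which measures changes of values and of information together. Kovacevic and Pichler (2015) and Mimouni et al. (2024) improve a tree of prescribed branching structure by alternating minimization. Greedy methods are examined in Horejšová et al. (2020) and Hou and Toh (2026), and a priori error bounds for quantized and sampled trees are given in Pflug and Pichler (2026). None of these methods is guaranteed to come close to the best tree of a given size. The only published hardness bounds known to us are the constant factors inherited from clustering (e.g., Cohen-Addad et al. 2021). They do not show whether the filtration makes reduction any harder.

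In this paper we prove that it does. Under the Exponential Time Hypothesis, the factor lost by any polynomial-time method grows like a power of the number of stages (Sect. 2). This includes scalar processes with the quadratic nested distance. The reason is that many mergers together may cost no more than one of them, provided they are coordinated across the stages, and finding such a coordination is hard.

We encode a two-player game in a tree so that winning strategies yield coordinated mergers (Sect. 3). We then show that the errors accumulate if the game has small value (Sect. 4), and realize the construction by vector-valued and scalar processes (Sect. 5). A matching upper bound for $r=\infty$ follows in Sect. 6.

Several ideas are borrowed. The hardness of the games is due to Aaronson et al. (2014), and it has been used for other problems, for example by Braverman et al. (2015). The square root arises from a balance similar to that in the oracle lower bounds of Svitkina and Fleischer (2011) for submodular minimization. The scalar realization for finite $r$ adapts the particle-shifting embedding of Andoni et al. (2018).

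## 2 The nested distance and the reduction problem

A *scenario tree* $P$ with $T$ stages is a finite rooted tree with its root at stage 1 and all leaves at stage $T$. Each node $v$ carries a value $\xi(v)\in\mathbb R^d$ and, unless it is a leaf, positive transition probabilities to its children. We write $|P|$ for the number of nodes and $P_v$ for the tree starting at $v$. The *shape* of $P$ is the underlying rooted tree. A *subtree* of $P$ is a $T$-stage tree obtained by deleting nodes with their descendants and assigning new transition probabilities.

Fix a norm $|\cdot|$ on $\mathbb R^d$ and $r\in[1,\infty]$. The *nested distance* is defined by the backward recursion
$$
D_r(P_v,Q_y)=\big\|\big(|\xi(v)-\xi(y)|,\ W\big)\big\|_{\ell_r},\qquad 
W=\min_\pi\big\|D_r(P_{v^+},Q_{y^+})\big\|_{L_r(\pi)} .\tag{1}
$$
Here $\pi$ ranges over the couplings of the transition distributions on the children $v^+$ of $v$ and $y^+$ of $y$, and $W=0$ for leaves. The distance satisfies the triangle inequality. It bounds the change of optimal values of convex multistage programs with Lipschitz costs and deterministic constraints (Pflug and Pichler 2012). All input data are rational, and $r$ is rational or infinite. By (1), $D_r$ can then be computed to any fixed relative accuracy in polynomial time.

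The filtration distance $D^*_{\mathrm f,\infty}$ of Heitsch and Römisch (2009) is too demanding for large reductions, which is why we use (1). If $N$ equally likely scenarios are merged into $n$, a test function taking the values $\pm1$ as evenly as possible on each cluster gives $D^*_{\mathrm f,\infty}\ge1-n/N$, whatever the data.

For $g>0$ and $\delta\ge0$ we consider the following task.

**Reduction problem $\mathrm R(g,\delta)$.** Given are a scenario tree $P$, a tolerance $\varepsilon>0$ and a shape $\mathcal S$. It is promised that some subtree $Q^*$ of $P$ with shape $\mathcal S$ satisfies $D_r(P,Q^*)\le\varepsilon$. Find a scenario tree $Q$, with arbitrary shape, values and probabilities, such that
$$
|Q|\le|P|^\delta\,|\mathcal S|\qquad\text{and}\qquad D_r(P,Q)\le g\,\varepsilon .
$$

This asks for less than the usual formulations. A method that minimizes the error within a factor $g$, for a given number of nodes or for a given shape, solves $\mathrm R(g,0)$. This holds whether it competes with all trees or only with subtrees. A method that meets a given tolerance with at most $|P|^\delta$ times the least number of nodes solves $\mathrm R(1,\delta)$.

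The Exponential Time Hypothesis (ETH) states that deterministic algorithms for 3SAT with $n$ variables need time $2^{\Omega(n)}$ (Impagliazzo and Paturi 2001). Algorithms are deterministic throughout.

**Theorem 1** *Assume ETH. There is an absolute constant $c>0$ with the following property. Fix $T\ge213$ and $r$, and consider one of the cases*

(a) *$1\le r\le\infty$, the dimension $d$ is part of the input, $|\cdot|$ is the maximum norm, and $g=c\sqrt T$;*

(b) *$1<r<\infty$, $d=1$, and $g=c\,T^{1/(2r)}$;*

(c) *$r=\infty$, $d=1$, and $g=c\,T$.*

*Then there is $\delta=\delta(T,r)>0$ such that no polynomial-time algorithm solves $\mathrm R(g,\delta)$ for trees with $T$ stages.*

Since $T$ is fixed, the theorem also excludes algorithms whose running time is a polynomial of degree depending on $T$. The proof occupies the next three sections.

## 3 Encoding a free game in a tree

A *free game* is a table $V:Z\times\Gamma\times A\times A'\to\{0,1\}$. Two players receive independent uniform questions $z\in Z$ and $\gamma\in\Gamma$. The *value* of the game is
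$$
\omega=\max_{a:Z\to A,\ b:\Gamma\to A'}\ \mathbb E\,V(z,\gamma,a(z),b(\gamma)).
$$
We use the following result.

**Theorem 2** (Aaronson et al. 2014, Sects. 6.3 and 6.4) *Assume ETH. For every fixed $\eta\in(0,1)$, no polynomial-time algorithm distinguishes free games with $\omega=1$ from those with $\omega\le\eta$.*

Fix a power of two $L$, and let
$$
k=16L,\qquad M\in\{2,8L\},\qquad T_0=k(M+5).
$$
Let $\eta>0$ be sufficiently small in terms of $L$, with $\Lambda=1/\eta$ an integer. "Polynomial" will mean polynomial in the size of the table, with a degree that may depend on $L$ and $r$.

Let $\mathbb F$ be the smallest field of characteristic 2 whose size is at least $\eta^{-2}$, $|Z|$, $|\Gamma|$, $|A|$ and $|A'|$. We may assume $Z=A=A'=\mathbb F$. Indeed, reject all additional answers and map $\mathbb F$ onto $Z$ with fibres of nearly equal size. This preserves the value 1 and at most doubles any value, so Theorem 2 still applies.

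### 3.1 Transcripts and words

A *transcript* is a sequence
$$
w=(a_1,b_1,z_1,\dots,a_k,b_k,z_k),\qquad a_j=(a_{j,s})_{s<j}\in\mathbb F^{j-1},\quad b_j,z_j\in\mathbb F .
$$
The entry $a_{j,s}$ is meant as an answer, given in round $j$, to the earlier question $z_s$. We write $w|a_j$, $w|b_j$ and $w|z_j$ for the initial pieces of $w$ ending with the indicated entry.

Label all possible initial pieces by distinct nonzero elements $\lambda$ of a field $\mathbb F'$ of characteristic 2 and polynomial size. The *codeword* $\chi$ of a piece is $(\lambda,\lambda^2,\dots,\lambda^{2L})\in\mathbb G:=(\mathbb F')^{2L}$. As in BCH codes, the Vandermonde determinant shows that any $2L$ distinct codewords are linearly independent. Hence
$$
\text{a set of at most $L$ codewords is determined by its sum.}\tag{2}
$$

Regard $p\in\mathbb F^{2L}$ as a polynomial of degree less than $2L$. Let $h_p(b)\in\{1,\dots,M\}$ be the image of $p(b)$ under a fixed map with fibres of equal size. For uniform $p$, the values of $h_p$ at any $2L$ distinct points are independent and uniform.

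Put $K=|\mathbb F|^2$, and let $B=|\mathbb F|^\ell$ be the least power of $|\mathbb F|$ with
$$
B>(K|\mathbb G|)^{T_0}/\eta .\tag{3}
$$
A *word* $x$ has $T_0$ letters, arranged in $k$ blocks. Block $j$ is, in this order,
$$
\alpha_j\in\mathbb G,\quad\gamma_j\in\Gamma,\quad\beta_j\in\mathbb G,\quad p_j\in\mathbb F^{2L},\quad x_{j,1},\dots,x_{j,M}\in\mathbb F^\ell,\quad\sigma_j\in\mathbb F^\ell .
$$
We call $\gamma_j,p_j,\sigma_j$ *public* letters and $x_{j,o}$ *data* letters. A data position $t=(j,o)$ defines the question
$$
z_t(x)=\langle\sigma_j,x_{j,o}\rangle\in\mathbb F .
$$
Let $A_t$ be the alphabet at position $t$. The number $N=\prod_t|A_t|$ of words is polynomial. Let $P_0$ be the tree of all prefixes of words, with uniform transition probabilities. It has $T_0+1$ stages and, for the moment, no values.

### 3.2 A metric on the words

Given a word $x$ and a transcript $w$, put $o_j=h_{p_j}(b_j)$. We call $w$ *valid* for $x$ if, for all $j$,
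$$
z_j=z_{(j,o_j)}(x)\qquad\text{and}\qquad V(z_s,\gamma_j,a_{j,s},b_j)=1\quad\text{for all }s<j.\tag{4}
$$
The *centre* of $(x,w)$ is the string obtained from $x$ by three changes in each block: add $\chi(w|a_j)$ to $\alpha_j$, add $\chi(w|b_j)$ to $\beta_j$, and replace $x_{j,o_j}$ by a star.

Let $G$ be the bipartite graph joining each word to the centres of its valid transcripts. On its vertices define
$$
\rho=\min\{\text{graph distance},\Lambda\}.
$$
Both are computable in polynomial time. Words with different public letters lie in different components and so have distance $\Lambda$.

One edge erases $k$ data letters at once. The additions to $\alpha_j$ and $\beta_j$ will force it to fix $a_j$ before $\gamma_j$ is drawn, and $b_j$ before $p_j$ is drawn.

**Proposition 1** *If $\omega=1$, then $P_0$ has a subtree $Q_0^*$ with $N/B^k$ leaves, and there are couplings of the transition distributions of $P_0$ and $Q_0^*$ under which the two leaves reached always have a common neighbour in $G$. The shape of $Q_0^*$ can be computed in polynomial time without solving the game.*

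*Proof* Let $a(\cdot)$ and $b(\cdot)$ be strategies that always win. For a word $x$, define $w(x)$ by $b_j=b(\gamma_j)$, $z_j=z_{(j,o_j)}(x)$ and $a_{j,s}=a(z_s)$. This transcript is valid. Let $Q_0^*$ consist of the words with $x_{j,o_j}=0$ for all $j$, with uniform transitions.

The piece $w(x)|a_j$ depends only on the letters before $\alpha_j$. The piece $w(x)|b_j$ depends only on those before $\beta_j$, and $o_j$ depends only on $\gamma_j$ and $p_j$. We can therefore construct a word $x^*$ of $Q_0^*$ from $x$ letter by letter:

- add $\chi(w(x)|a_j)+\chi(w(x^*)|a_j)$ to $\alpha_j$;
- add $\chi(w(x)|b_j)+\chi(w(x^*)|b_j)$ to $\beta_j$;
- replace $x_{j,o_j}$ by 0, and copy all other letters.

Given the past, each letter of $x^*$ is either the forced zero or uniform. This defines the required couplings, and $(x,w(x))$ and $(x^*,w(x^*))$ have the same centre.

For every $b$ and $o$, exactly a fraction $1/M$ of all $p$ satisfies $h_p(b)=o$. So the shape of $Q_0^*$ is the same for every function $b(\cdot)$. $\square$

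## 4 Bounding the distance between merged scenarios

Let $Q_0$ be any tree with $T_0+1$ stages and transition probabilities. For each pair of nodes of $P_0$ and $Q_0$ at the same stage, fix any coupling of their transition distributions.

We generate a path $Y=(Y_0,\dots,Y_{T_0})$ in $Q_0$ and two words $X,X'$ with letters $x_t,x'_t$. Let $U_t$ consist of $Y_t$ and the first $t$ letters of both words. Given $U_{t-1}$, draw $Y_t$ with its transition probability, denoted by $q_t$. Then draw $x_t$ and $x'_t$ independently, each from the conditional distribution given $Y_t$ of the coupling for its own prefix and $Y_{t-1}$. This construction has the following properties.

(P1) The letter $x_t$ is uniform and independent of $U_{t-1}$.

(P2) Given $Y_t$, the path $Y$ is independent of $U_t$. Given $Y$, the words $X$ and $X'$ are independent and identically distributed.

By Bayes' rule they imply
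$$
\mathbb P(x_t=a\mid Y)\le\frac1{|A_t|\,q_t}\qquad(a\in A_t).\tag{5}
$$
Write $q(Y)=\prod_tq_t$ for the probability of the leaf reached.

**Proposition 2** *Let $\eta$ be sufficiently small in terms of $L$. Suppose that $\omega\le\eta$ and*
$$
\mathbb E\,\rho(X,X')\le L,\qquad\mathbb P\big(Nq(Y)<\eta B^{3k/4}\big)\le7L\eta .\tag{6}
$$
*Then $\mathbb P(\rho(X,X')>L)$ is at least $1/2$ if $M=8L$, and it is positive if $M=2$.*

These hypotheses are in force throughout the section. Constants in $O(\cdot)$ depend only on $L$. Unprimed letters belong to $X$ and primed letters to $X'$.

### 4.1 The information contained in the reduced tree

We first show that $Y$ nearly determines the public letters.

**Lemma 1** *Let $t$ be a public position. There is a function $\hat x_t$ of $Y$ with $\mathbb P(x_t\ne\hat x_t)\le\mathbb P(x_t\ne x_t')\le L\eta$. Moreover, let $|\varphi|\le1$ and $\psi(Y,a)=\mathbb E[\varphi(U_{t-1},Y,a)\mid Y]$ for $a\in A_t$. Then*
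$$
\mathbb E\,\varphi(U_{t-1},Y,x_t)=\mathbb E\,\psi(Y,x_t)+O(\eta).
$$

*Proof* By (6) and Markov's inequality, $\mathbb P(x_t\ne x'_t)\le L/\Lambda=L\eta$. Let $\hat x_t$ be a most probable letter given $Y$. By (P2), $\mathbb P(x_t=x'_t\mid Y)\le\mathbb P(x_t=\hat x_t\mid Y)$, which gives the first claim. The two expectations become equal if $x_t$ is replaced by $\hat x_t$, and this changes each by $O(\eta)$. $\square$

Call position $t$ *coarse* if $|A_t|q_t\ge K$. This event is determined by $Y_t$. At a coarse position, (5) shows that no letter has conditional probability above $1/K$. For a data position $t$, let $\Delta_t$ be the total variation distance between the distribution of $z_t(X)$ given $Y$ and the uniform distribution on $\mathbb F$.

**Lemma 2** *With probability $1-O(\eta)$, at least $8L$ data positions are coarse and $z_t(X)\ne z_t(X')$ at every coarse data position. Moreover, $\mathbb E[\mathbb 1_{\{t\text{ coarse}\}}\Delta_t]=O(\eta)$ for every data position $t$.*

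*Proof* A public position $t$ is coarse with probability at most $\mathbb P(x_t\neq\hat x_t)+1/K=O(\eta)$. If no public position and fewer than $k/2=8L$ data positions are coarse, then (3) gives
$$
Nq(Y)=\prod_t|A_t|q_t\le B^{k/2}(K|\mathbb G|)^{T_0}<\eta B^{3k/4}.
$$
By (6), this has probability $O(\eta)$.

Let $t=(j,o)$. The probability that $t$ is coarse and $x_t=x'_t$ is at most $1/K$. Given $x_t\ne x'_t$, (P1) shows that $\langle\sigma_j,x_t\rangle=\langle\sigma_j,x'_t\rangle$ with probability $1/|\mathbb F|$. Since $\sigma_j=\sigma'_j$ except with probability $O(\eta)$, the first assertion follows.

For the second we use the leftover hash argument (Impagliazzo et al. 1989). Let $\mu$ be the distribution of $x_t$ given $Y$, which depends only on $Y_t$. Let $\Delta(\sigma)$ be the total variation distance between its image under $\langle\sigma,\cdot\rangle$ and the uniform distribution. If $t$ is coarse, the collision probability of this image, averaged over $\sigma$, is at most $1/K+1/|\mathbb F|$. By the Cauchy–Schwarz inequality, the average of $\Delta(\sigma)$ is then at most $\sqrt{|\mathbb F|/K}\le\eta$.

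Thus $\mathbb E[\mathbb 1_{\{t\text{ coarse}\}}\Delta(\sigma_j)]\le\eta$ by (P1). Replacing $\sigma_j$ by its estimate $\hat\sigma_j$ from Lemma 1 costs $O(\eta)$. Finally, $\Delta_t\le\Delta(\hat\sigma_j)+\mathbb P(\sigma_j\ne\hat\sigma_j\mid Y)$. $\square$

Scan the coarse data positions in increasing order. *Select* each one unless $M/2$ positions in its block, or $4L$ positions in total, have already been selected. Let $O_j\subseteq\{1,\dots,M\}$ index the positions selected in block $j$. This set is determined by $Y$ up to the end of that block. If at least $8L$ data positions are coarse, exactly $4L$ are selected.

### 4.2 Short paths

Suppose that $\alpha_j+\alpha'_j$ is the sum of at most $L$ distinct codewords of the form $\chi(w|a_j)$. By (2) these are unique, and we let $\mathcal A_j$ be the set of all their entries $a_{j,s}$. Otherwise put $\mathcal A_j=\emptyset$. In either case $|\mathcal A_j|\le Lk$.

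In the same way, $\beta_j+\beta'_j$ yields a set of at most $L$ entries $b_j$. Let $\mathcal B_j$ consist of those $b$ in this set for which
$$
V(z_s(X),\gamma_j,a,b)=1
$$
holds for some $a\in\mathcal A_j$ and some coarse data position $s$ in an earlier block. The set $\mathcal A_j$ is determined before $\gamma_j$ is drawn, and $\mathcal B_j$ before $p_j$ is drawn.

**Lemma 3** *Suppose that $4L$ positions are selected, that $z_t(X)\ne z_t(X')$ at each of them, and that $\rho(X,X')\le L$. Then*
$$
\sum_{j=1}^k|O_j\cap h_{p_j}(\mathcal B_j)|>2L .
$$

*Proof* Take a path with at most $L$ edges from $X$ to $X'$, and a transcript producing each edge. All vertices on the path have the same public letters. For each length of initial piece, partition the edges into *classes* according to that piece of their transcripts. These partitions refine one another. Hence there are at most $2L-1$ distinct classes altogether.

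Let $t=(j,o)$ be selected, let $z=z_t(X)$, and let $X=x^0,\dots,x^n=X'$ be the words on the path. The sum
$$
\sum_{i=1}^n\big(\mathbb 1_{\{z_t(x^{i-1})=z\}}+\mathbb 1_{\{z_t(x^i)=z\}}\big)
$$
is odd, because $z_t(X')\ne z$. If the centre between $x^{i-1}$ and $x^i$ has no star at $t$, the $i$th term is even and neither of its two edges has $o_j=o$. Otherwise the term counts those of the two edges with $(o_j,z_j)=(o,z)$. So the number of all edges with $(o_j,z_j)=(o,z)$ is odd. They form a union of classes for the piece $w|z_j$, and we choose one such class $C_t$ of odd size.

More than $2L$ of the $4L$ selected positions $t=(j,o)$ must satisfy $C_t=C_s$ for an earlier selected position $s=(j',o')$. Here $j'<j$, since classes chosen in the same block are disjoint. Then $C_t$ is also a class for the intermediate pieces $w|a_j$ and $w|b_j$.

Summing along the path in characteristic 2 shows that $\alpha_j+\alpha'_j$ is the sum of the codewords $\chi(w|a_j)$ of the odd classes. The analogous statement holds for $\beta_j+\beta_j'$. For the transcripts in $C_t$, therefore, $a_{j,j'}\in\mathcal A_j$, and $b_j$ is among the entries obtained from $\beta_j+\beta'_j$. They also have $z_{j'}=z_s(X)$. Now (4) gives $b_j\in\mathcal B_j$, so $o=h_{p_j}(b_j)\in O_j\cap h_{p_j}(\mathcal B_j)$. $\square$

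### 4.3 Heavy and light answers

Let $t$ be the position of $p_j$, and put $\nu_j(b)=\mathbb P(b\in\mathcal B_j\mid Y_{t-1})$. Then $\sum_b\nu_j(b)\le L$. Call $b$ *heavy* in block $j$ if $\nu_j(b)\ge\sqrt\eta$, and *light* otherwise. Let $\mathcal B_j^\circ$ be the set of light elements of $\mathcal B_j$. Heavy answers would give good strategies for the game, while the positions $h_{p_j}(b)$ of light answers cannot be predicted from $Y$.

**Lemma 4** $\mathbb P(\mathcal B_j\ne\mathcal B_j^\circ)=O(\sqrt\eta)$.

*Proof* Now let $t$ be the position of $\gamma_j$, and fix a data position $s$ in an earlier block. Let $\varphi(U_{t-1},Y,\gamma)$ indicate that $s$ is coarse and $V(z_s(X),\gamma,a,b)=1$ for some $a\in\mathcal A_j$ and some heavy $b$. It suffices to bound $\mathbb E\varphi(U_{t-1},Y,\gamma_j)$ and to sum over $s$. Put
$$
f(\gamma)=\max_b\ \mathbb P\big(V(z_s(X),\gamma,a,b)=1\text{ for some }a\in\mathcal A_j\ \big|\ Y_{t-1}\big).
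$$
There are at most $L/\sqrt\eta$ heavy answers, and they are determined by $Y$. Lemma 1 and (P2) give
$$
\mathbb E\,\varphi(U_{t-1},Y,\gamma_j)\le\frac L{\sqrt\eta}\,\mathbb E\big[\mathbb 1_{\{s\text{ coarse}\}}f(\gamma_j)\big]+O(\eta).\tag{7}
$$

Fix $Y_{t-1}$ and let $b(\gamma)$ attain the maximum defining $f(\gamma)$. Let $\omega(z)$ be the maximum over $a$ of the average of $V(z,\gamma,a,b(\gamma))$ over $\gamma$. The average of $\omega(z)$ over $z$ is at most $\omega\le\eta$. Consequently,
$$
\frac1{|\Gamma|}\sum_\gamma f(\gamma)\le\mathbb E\big[\min\{1,Lk\,\omega(z_s(X))\}\ \big|\ Y_{t-1}\big]\le Lk\eta+\Delta_s .
$$
In the last step we used that $z_s(X)$ has the same distribution given $Y_{t-1}$ as given $Y$. By (P1) and Lemma 2, the expectation on the right of (7) is $O(\eta)$. $\square$

**Lemma 5** *Let $t$ be the position of $p_j$, and let $\tilde p$ be uniform on $\mathbb F^{2L}$ and independent of everything else. For every function $\varphi$ with values in $[0,1]$,*
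$$
\mathbb E\,\varphi\big(U_{t-1},O_j,h_{p_j}(\mathcal B_j^\circ)\big)=\mathbb E\,\varphi\big(U_{t-1},O_j,h_{\tilde p}(\mathcal B_j^\circ)\big)+O(\eta^{1/4}).
$$

*Proof* The set $\mathcal B_j^\circ$ is a function of $U=U_{t-1}$. For $I\subseteq\{1,\dots,M\}$, let $\varphi_0(U,I,p)$ be $\varphi(U,I,h_p(\mathcal B_j^\circ))$ minus its average over $p$. Put $\psi(I,p)=\mathbb E[\varphi_0(U,I,p)\mid Y_{t-1}]$. Since $O_j$ is a function of $Y$, Lemma 1 and (P2) show that the two expectations differ by $\mathbb E\psi(O_j,p_j)+O(\eta)$.

Fix $I$ and $Y_{t-1}$, and take two conditionally independent copies $U,\tilde U$. If their sets $\mathcal B_j^\circ$ are disjoint, the average of $\varphi_0(U,I,p)\varphi_0(\tilde U,I,p)$ over $p$ vanishes by $2L$-wise independence. The two sets intersect with probability at most
$$
\sum_{b\text{ light}}\nu_j(b)^2\le L\sqrt\eta .
$$
So the average of $\psi(I,p)^2$ over $p$ is at most $L\sqrt\eta$. By (P1),
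$$
\mathbb E|\psi(O_j,p_j)|\le\sum_I\mathbb E|\psi(I,p_j)|\le2^M\sqrt L\,\eta^{1/4}.\qquad\square
$$

*Proof of Proposition 2* Put $H_j=|O_j\cap h_{p_j}(\mathcal B_j^\circ)|$ and $H=\sum_jH_j$. Lemmas 2–4 give
$$
\mathbb P(\rho(X,X')>L)\ge\mathbb P(H\le2L)-O(\sqrt\eta).\tag{8}
$$

Let $M=8L$. Lemma 5, applied to the size of the intersection divided by $M$, yields
$$
\mathbb EH_j\le\frac LM\,\mathbb E|O_j|+O(\eta^{1/4}).
$$
Since $\sum_j|O_j|\le4L$, we have $\mathbb EH\le L/2+O(\eta^{1/4})$. Markov's inequality gives $\mathbb P(H\le2L)\ge3/4-O(\eta^{1/4})$.

Let $M=2$. Then $|O_j|\le1$, so $h_{\tilde p}(\mathcal B_j^\circ)$ misses $O_j$ with probability at least $2^{-L}$ over $\tilde p$. The numbers $H_1,\dots,H_{j-1}$ are determined before $p_j$ is drawn. Hence Lemma 5 gives
$$
\mathbb P(H_1=\dots=H_j=0)\ge2^{-L}\,\mathbb P(H_1=\dots=H_{j-1}=0)-O(\eta^{1/4}).
$$
It follows that $\mathbb P(H=0)\ge2^{-Lk}-O(\eta^{1/4})$.

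In both cases (8) proves the claim for small $\eta$. $\square$

## 5 Assigning values to the nodes

We realize $\rho$ by attaching a short tree to every word. Put $\theta=1/r$ in case (b) of Theorem 1, and $\theta=1$ in cases (a) and (c).

**Lemma 6** *In each of the three cases one can construct, in polynomial time, trees $R_x$ for all words $x$ with the following properties. They have a common shape with at most five stages and $m$ leaves. There is $u>0$, computable in polynomial time to any fixed relative accuracy, such that*

(i) *$D_r(R_x,R_{x'})\le24u$ if $x$ and $x'$ have a common neighbour;*

(ii) *$D_r(R_x,R_{x'})\ge u\,\rho(x,x')^\theta$ for all $x,x'$;*

(iii) *$D_r(R_x,R)\ge u\Lambda^\theta$ for every tree $R$ with fewer than $m/6$ leaves.*

*Proof* Number the vertices of $G$ by $1,\dots,n$.

*Case (a).* Let $R_x$ be one node with value $(\rho(x,v))_{v\le n}$. This is the Fréchet embedding, so $D_r(R_x,R_{x'})=\rho(x,x')$. Take $u=m=1$. Then (iii) is void.

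*Case (c).* Let $R_x$ have root value 0 and $m=n$ equally likely children with values $4\Lambda v+\rho(x,v)$. Values with different indices $v$ are at least $3\Lambda$ apart. So matching equal indices is optimal, and $D_\infty(R_x,R_{x'})=\rho(x,x')$. A tree with fewer than $m$ leaves must serve two indices by one leaf, and so has distance at least $3\Lambda/2$. Take $u=1$.

*Case (b).* By adding isolated edges we may assume that the number $e$ of edges is at least $2^{r+2}\Lambda$. In $\mathbb R^4$ with the $\ell_r$-norm, place vertex $v$ at
$$
\phi(v)=\big(v/n,\ (v/n)^2,\ (v/n)^3,\ \iota(v)\big),
$$
where $\iota(v)\in\{0,1\}$ is its side in the bipartition. Draw the edges as segments. The $r$th power of the length of each lies in $[1,4]$.

Put $\kappa=1/(24n^3)$. Choose a polynomially bounded multiple $S$ of 3 with $S^{r-1}\ge\Lambda\kappa^{-r}$; in particular $S\ge1/\kappa$. Divide each segment into $S$ equal parts, and let $C$ be the collection of the $e(S-1)$ interior division points. Put
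$$
m=e(S-1)+1,\qquad u^r=S^{1-r}/(3m).
$$
Let $R_v$ have root value 0 and $m$ equally likely children. Below the root there is no further branching, and the scenarios list, over four stages, the coordinates of the points of $C$ and of $\phi(v)$. The nested distance between two such trees is the Wasserstein distance between the uniform distributions on their points.

If $v$ and $v'$ are adjacent, move $\phi(v)$ and all division points of their segment one step towards $\phi(v')$. This gives $D_r(R_v,R_{v'})^r\le4S^{1-r}/m=12u^r$. The triangle inequality yields (i).

Each point of the drawing has barycentric weights on at most two vertices. For any set of at most four vertices, Lagrange interpolation at the parameters $v/n$ expresses these weights as affine functions on $\mathbb R^4$ with Lipschitz constant at most $8n^3$. Thus the weights of two points at distance less than $\kappa$ differ by less than $1/3$. If the points lie on no common segment, their weights have at most one vertex in common, and any other vertex has weight below $1/3$. Hence
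$$
\text{two such points give weight above $2/3$ to the same vertex.}\tag{9}
$$

Fix $x$. Define $f$ to be $\rho(x,v)$ wherever $v$ has weight at least $2/3$, and interpolate linearly on the middle third of each segment. We claim that any two division points or vertices $\zeta,\zeta'$ satisfy
$$
\|\zeta-\zeta'\|_r^r\ge\tfrac13S^{1-r}|f(\zeta)-f(\zeta')| .
$$
If they are $i$ steps apart on one segment, the left side is at least $iS^{-r}$, and $f$ changes by at most $3i/S$. If their distance is at least $\kappa$, the claim follows from the choice of $S$. In the remaining case $f(\zeta)=f(\zeta')$ by (9). The means of $f$ over the points of $R_x$ and of $R_{x'}$ differ by $\rho(x,x')/m$. Integrating the claim over a coupling proves (ii).

At least $m/3$ points of $C$ lie in closed middle thirds. By (9), their mutual distances are at least $1/S$. If $R$ has fewer than $m/6$ leaves, at least $m/6$ of these points have distance at least $1/(2S)$ from every scenario of $R$. Since $m\ge eS/2$,
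$$
D_r(R_x,R)^r\ge\tfrac16(2S)^{-r}\ge u^r\Lambda .
$$
This is (iii). $\square$

*Proof of Theorem 1* Take $M=8L$ in cases (a) and (b), and $M=2$ in case (c). Let $L$ be the largest power of two with $T_0+5\le T$. Then $T\le677L^2$ in the first two cases and $T\le229L$ in the third. It therefore suffices to treat
$$
g=(L/2)^\theta/400 .
$$

Extend each $R_x$ to $T-T_0$ stages by appending zeros without branching, which preserves Lemma 6. Let $P$ be obtained from $P_0$ by replacing each leaf $x$ with $R_x$ and giving all earlier nodes the value 0. Let $\mathcal S$ be the shape from Proposition 1, extended in the same way, and choose a rational $\varepsilon\in[24u,48u]$.

The size $|P|$ is bounded by a fixed power of $B$. So there is $\delta=\delta(T,r)>0$ with $|P|^\delta\le B$. Since also $T\le B$,
$$
|P|^\delta|\mathcal S|\le BT\,NmB^{-k}\le NmB^{-3k/4}.\tag{10}
$$
If $\omega=1$, the promise of $\mathrm R(g,\delta)$ holds by Proposition 1 and Lemma 6(i).

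Let $\omega\le\eta$. We claim that every tree $Q$ with at most $NmB^{-3k/4}$ leaves satisfies
$$
D_r(P,Q)\ge\tfrac u2\,(L/2)^\theta>4g\varepsilon .\tag{11}
$$
Suppose that $D=D_r(P,Q)$ violates the first inequality. Let $Q_0$ consist of the first $T_0+1$ stages of $Q$, and generate $(X,X',Y)$ from optimal couplings in (1). Let $Q_Y$ be the part of $Q$ starting at the last node of $Y$. By (1), both $D_r(R_X,Q_Y)$ and $D_r(R_{X'},Q_Y)$ have $L_r$-norm at most $D$. The triangle inequality and Lemma 6(ii) give
$$
\mathbb E\rho(X,X')\le(2D/u)^{1/\theta}<L/2 .\tag{12}
$$
In case (c) they even give $\rho(X,X')<L/2$ almost surely.

By Lemma 6(iii) and Markov's inequality, $Q_Y$ has fewer than $m/6$ leaves with probability at most $(D/u)^{1/\theta}/\Lambda\le L\eta$. At most $6NB^{-3k/4}$ leaves of $Q_0$ have $m/6$ or more leaves of $Q$ below them. Those among them with probability below $\eta B^{3k/4}/N$ have total probability at most $6\eta$. Thus (6) holds. Proposition 2 now contradicts (12) in cases (a) and (b), and the almost sure bound in case (c). This proves (11).

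Suppose that a polynomial-time algorithm solves $\mathrm R(g,\delta)$. Run it on $(P,\varepsilon,\mathcal S)$ up to its time bound. If $\omega=1$, it returns a tree with at most $|P|^\delta|\mathcal S|$ nodes and distance at most $g\varepsilon$. If $\omega\le\eta$, then by (10) and (11) every tree of that size has distance above $4g\varepsilon$. Checking the size and the approximate distance of the output distinguishes the two cases, contrary to Theorem 2. $\square$

Siblings in $P$ may carry equal values. Perturbations of size at most $g\varepsilon/(100T)$ and at most $\varepsilon/(100T)$ make all values distinct, and the factor 4 in (11) absorbs their effect. Theorem 1 therefore also holds for trees whose filtration is generated by the process, as in Heitsch and Römisch (2009).

## 6 Scenario tree reduction for $r=\infty$

The order of growth in case (c) is attained by applying the threshold method of Hochbaum and Shmoys (1986) at every node.

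**Algorithm** (*Threshold deletion*)

[Initialization] Compute $D_\infty(P_v,P_{v'})$ for all siblings $v,v'$ by (1).

[Node selection] Starting at the root, choose at each retained node a maximal set of children with mutual distances above $2\varepsilon$, and retain them.

[Reduction] Delete all other children together with their descendants. Add the transition probability of each deleted child to a retained sibling at distance at most $2\varepsilon$.

**Proposition 3** *For any norm computable in polynomial time, the algorithm returns in polynomial time a subtree $Q$ with $D_\infty(P,Q)\le2(T-1)\varepsilon$. Moreover, $|Q|\le|R|$ for every tree $R$ with $D_\infty(P,R)\le\varepsilon$. In particular, it solves $\mathrm R(2(T-1),0)$ for $r=\infty$.*

*Proof* We use backward induction over the retained nodes $v$. If a child $v'$ is assigned to the retained sibling $v''$, then
$$
D_\infty(P_{v'},Q_{v''})\le2\varepsilon+D_\infty(P_{v''},Q_{v''}).
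$$
Hence the error grows by at most $2\varepsilon$ per stage.

Now let $D_\infty(P_v,R)\le\varepsilon$. By (1), for each retained child $v''$ of $v$ there is a child $y$ of the root of $R$ with $D_\infty(P_{v''},R_y)\le\varepsilon$. Different retained children have different $y$, since their distance exceeds $2\varepsilon$. By induction $|Q_{v''}|\le|R_y|$, and summing gives $|Q_v|\le|R|$. $\square$

## 7 Conclusions

Under ETH, the constant-factor guarantees of two-stage scenario reduction cannot hold uniformly in the horizon for scenario trees in the nested distance. For $r>1$ this is already so for scalar processes. It applies to deletion, merging and the free optimization of values and probabilities alike. For $r=\infty$, Theorem 1 and Proposition 3 show that the best polynomial-time factor has exact order $T$.

The bounds concern the worst case, and the constant $c$ is small. They refer to the nested distance rather than to the error of one particular stochastic program. The exact order of growth for finite $r$ is not determined here, and the scalar case with $r=1$ is not covered.
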